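# Convergence of Hamiltonian Monte Carlo with On-line Learning of the Mass Matrix and the Step Size

Claude

*Autonomous unpublished manuscript*

## Abstract

Hamiltonian Monte Carlo and the No-U-Turn Sampler are tuned by two on-line learning rules. One fits a Gaussian to the past samples and uses its covariance as the inverse mass matrix. The other chooses the step size by dual averaging. Both learn from data that they help to produce, and in practice both are switched off after a warm-up. We prove that they can be left on, provided that the step size receives an arbitrarily narrow heavy-tailed jitter. For smooth potentials that are strongly convex at large distances, the sample averages, the learned covariance and the average acceptance statistic converge almost surely to the intended values at polynomial rates. This holds in every dimension and from every initial state. No parameter is projected or bounded, and the transition kernel need not be continuous in the mass matrix.

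## 1 Introduction

Suppose that we want to sample from a Gaussian whose covariance is unknown. Hamiltonian Monte Carlo (HMC) works well if its inverse mass matrix is close to this covariance. So at trial $t$ it is natural to use the covariance $S_t$ of the samples drawn so far. The step size is learned at the same time: it is raised after trials with high acceptance and lowered after trials with low acceptance.

The two rules form a feedback loop with the sampler. If $S_t$ is small in some direction, then the sampler moves little in that direction, and the estimate may collapse. If $S_t$ is too large, then the integrator is unstable and the sampler stalls. In addition, a step size that depends on the recent past destroys the invariance of the target distribution.

These rules underlie the warm-up of the No-U-Turn Sampler (NUTS) [HG14] in common software. As far as we know, it has been open whether they converge when they are not stopped, even for a Gaussian target. We prove that they do, for a class of targets that includes multimodal ones. After $n$ trials, the errors of the sample averages and of $S_n$ are at most $n^{-1/4}$ times a power of $\ln n$ (Theorem 5.4). The theorem covers dense and diagonal mass matrices, and it uses the dual averaging rule of [HG14] with its original gain.

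We make one addition to the usual algorithm. The step size is multiplied by an independent random factor, for example $e^\zeta$ with $\zeta$ a Cauchy variable of arbitrarily small scale. This jitter rescales all directions equally, so it puts no bound on the shape of $S_t$. We do not know whether it can be removed.

## Overview of previous work

Covariance learning was introduced for the random-walk Metropolis algorithm by Haario, Saksman and Tamminen [HST01]. Their convergence theorem, and its extension to unbounded domains [SV10], add a fixed multiple of the identity to $S_t$. Vihola [Vih11a] asked whether the covariance can collapse without this term. He excluded collapse for a class of one-dimensional targets, and in higher dimensions when a fixed proposal is mixed in. Learning the scale of a random walk is treated in [Vih11b].

Less is known for samplers that use gradients. Atchadé [Atc06] proves convergence of an adaptive Langevin algorithm with a truncated drift and with parameters projected onto a compact set. The adaptive HMC of [WMF13] also keeps its parameters in a bounded set. Convergence results for NUTS concern fixed parameters [DGK+23, BO24]. Tan and Chen [TC26] control the degeneracy of an empirical covariance for potentials like ours, but theirs is the covariance of the current particles of an ensemble.

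The general theory of adaptive sampling [AM06, RR07, LV24] requires that the kernels change little or rarely, and that they mix uniformly well along the run. The recent result [Cho26] assumes a probability bound on the chain. In our setting such stability is the main thing to be proved. Moreover, the U-turn test is discontinuous in the mass matrix, and the gains of dual averaging are not square summable.

Our proof uses several known ideas. The covariance update is the incremental off-line algorithm of Azoury and Warmuth [AW99] for the Gaussian family. We need two of its properties: its state is a sum of sufficient statistics, and its losses can be controlled on arbitrary sequences by a telescoping potential (see also [Vov97]). That a small covariance is driven up by the diffusion of the chain is the mechanism of Vihola's one-dimensional argument. We bound exponential moments by operator norms as in [Gil98, Lez98], and we use Nummelin's splitting [Num78]. Randomized step sizes are recommended in [Nea11].

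## Outline

Section 2 defines the algorithm. Section 3 gives inequalities for a single step with fixed parameters. In Section 4 we bound how much the adaptation can distort a sum along the trajectory. In Section 5 we use this bound to exclude explosion and collapse and to prove convergence. We then apply the result to three samplers. Section 6 lists what remains open.

## 2 The Sampler and Its Two Learners

The target is a probability density $\pi=e^{-U}$ on $\mathbf R^d$. We assume that $U$ is twice continuously differentiable and that, for some $a,\beta>0$ and $b\ge0$,

$$\|\nabla^2U(x)\|\le\beta,\qquad (x-y)\cdot(\nabla U(x)-\nabla U(y))\ge a|x-y|^2-b\quad\text{for all }x,y. \tag{2.1}$$

Examples are smooth strongly log-concave densities, logistic regression posteriors with a Gaussian prior, and finite mixtures of Gaussians with a common covariance.

We write $c,C$ for positive constants that do not depend on time and may change from line to line. Assumption (2.1) implies

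$$c|x|^2-C\le U(x)\le C(1+|x|^2),\qquad c|x|-C\le|\nabla U(x)|\le C(1+|x|). \tag{2.2}$$

For a positive definite matrix $S$ we put $|v|_S=(v'S^{-1}v)^{1/2}$.

### 2.1 Leapfrog Samplers

Given a point $x_0$, a step size $\epsilon$ and an inverse mass matrix $S$, draw $\xi_0\sim N(0,I)$. The *leapfrog orbit* is defined for $|i|\le J$ by

$$\begin{aligned}
x_{i+1}&=x_i+\epsilon S^{1/2}\xi_i-\tfrac{\epsilon^2}2S\nabla U(x_i),\\
\xi_{i+1}&=\xi_i-\tfrac\epsilon2S^{1/2}\big(\nabla U(x_i)+\nabla U(x_{i+1})\big).
\end{aligned}$$

Its energy errors are $\Delta_i=U(x_i)+|\xi_i|^2/2-U(x_0)-|\xi_0|^2/2$.

A *leapfrog sampler* is a measurable randomized rule that returns an index $\iota\in\{-J,\dots,J\}$ and an acceptance statistic $\alpha\in[0,1]$. The new point is $x_\iota$, and $P_{\epsilon,S}$ denotes the resulting kernel. We require the following properties for some $c_0>0$.

- **(S1)** Each $P_{\epsilon,S}$ leaves $\pi$ invariant.
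- **(S2)** $\Pr(\iota=i\mid\xi_0)\le e^{-\Delta_i}$ for each $i$.
- **(S3)** Call the orbit *flat* if $|\Delta_i|\le c_0$ and $\epsilon|S^{1/2}\nabla U(x_i)|\le c_0|\xi_0|$ for all $i$. On a flat orbit, $\Pr(\iota=J\mid\xi_0)\ge c_0$ and $\alpha\ge\exp(-\max_i|\Delta_i|)$.
- **(S4)** $E(\alpha\mid\xi_0)\le c_0^{-1}\exp(-\min(\Delta_{-1},\Delta_1))$.

These are verified for the standard samplers in Sections 5.1–5.3.

### 2.2 The Updates

For a dense mass matrix let $\Pi$ be the identity map on symmetric matrices. For a diagonal one let $\Pi$ delete the off-diagonal entries. The algorithm starts from any $X_1,M_1\in\mathbf R^d$ and any positive definite $S_1=\Pi S_1$.

At trial $t$ it runs the sampler from $X_t$ with matrix $S_t$ and step size $\epsilon_t$, and obtains $X_{t+1}$ and $\alpha_t$. With $v_t=X_{t+1}-M_t$ it then sets

$$M_{t+1}=M_t+\frac{v_t}{t+1},\qquad (t+1)S_{t+1}=tS_t+\frac t{t+1}\Pi(v_tv_t'). \tag{2.3}$$

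Put $s_t=\big(tM_t,\ tS_t+t\,\Pi(M_tM_t')\big)$ and $\chi(x)=(x,\Pi(xx'))$. Then (2.3) is the translation

$$s_{t+1}=s_t+\chi(X_{t+1}). \tag{2.4}$$

The nominal step size $h_t$ is given by dual averaging [Nes09, HG14]:

$$\ln h_t=\mu+w_tZ_t,\qquad Z_t=\sum_{i<t}(\alpha_i-\delta),\qquad w_t=\frac{\sqrt{t-1}}{\gamma(t-1+t_0)}. \tag{2.5}$$

Here $\delta\in(0,1)$ is the desired acceptance level, and $\mu\in\mathbf R$ and $\gamma,t_0>0$ are arbitrary.

The step actually used is $\epsilon_t=h_te^{\zeta_t}$. The $\zeta_t$ are independent with a density $\phi$ such that

$$\ln\phi\text{ is Lipschitz},\qquad \phi(u)\ge c\,\nu(u),\quad\text{where }\nu(u)=(1+|u|)^{-\kappa}, \tag{2.6}$$

for some $\kappa>1$. Cauchy and Student densities of any scale qualify.

By (2.3) the matrices $tS_t$ are nondecreasing. Their growth controls the quantities $q_t=|v_t|_{S_t}^2$.

**Lemma 2.1** *For any sequence of points and any $m\le n$,*

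$$\sum_{t=m}^{n-1}\ln\Big(1+\frac{q_t}{t+1}\Big)\le\ln\det(nS_n)-\ln\det(mS_m).$$

**Proof:** In the dense case, (2.3) multiplies $\det(tS_t)$ by $1+q_t/(t+1)$. In the diagonal case the factor is $\prod_i\big(1+v_{t,i}^2/((t+1)S_{t,ii})\big)$, which is at least as large. □

From now on $n$ is a sufficiently large horizon, and **$\ell$ denotes a fixed power of $\ln n$** that may change from line to line. In almost sure statements the threshold for $n$ may be random, but the exponents are deterministic.

## 3 Inequalities for a Single Step

Let $\|H\|_\pi$ be the norm of $L^2(\pi)$. By (S1),

$$D_{\epsilon,S}(H):=\|H\|_\pi^2-\|P_{\epsilon,S}H\|_\pi^2=\int\mathrm{Var}_{P_{\epsilon,S}(x,\cdot)}(H)\,\pi(dx).$$

We combine all step sizes by putting $D_S(H)=\int D_{e^u,S}(H)\,\nu(u)\,du$. To bound this form from below we use only short steps. What counts as short is determined by

$$\Gamma_S(x)=|S^{1/2}\nabla U(x)|+\|S\|^{1/2}.$$

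Let $\mathcal R=\{v:1\le|v|\le5\}$.

**Lemma 3.1** *There is a $c_1>0$ such that, if $\epsilon\Gamma_S(x)\le c_1$, then $P_{\epsilon,S}(x,\cdot)$ dominates $c_1$ times the uniform distribution on $x+\epsilon S^{1/2}\mathcal R$. Also $E\alpha\to1$ uniformly as $\epsilon\Gamma_S(x)\to0$.*

**Proof:** Let $\eta=\epsilon\Gamma_S(x)$ and write $x_i=x+\epsilon S^{1/2}y_i$. Then $(y_i,\xi_i)$ is the leapfrog orbit with unit step and unit mass for $V(y)=U(x+\epsilon S^{1/2}y)$. We have $|\nabla V(0)|\le\eta$ and $\|\nabla^2V\|\le\beta\eta^2$.

Let $\eta\to0$. By induction on $|i|$, the map $\xi_0\mapsto y_i$ tends to $\xi_0\mapsto i\xi_0$ together with its derivative, and $\nabla V(y_i)$ and $\Delta_i$ tend to zero. The convergence is uniform for bounded $\xi_0$. With (S3) this gives the second claim.

It also shows that, for small $\eta$, the map $\xi_0\mapsto y_J$ is injective on $|\xi_0|\le6$ with bounded Jacobian, and that its image contains $\mathcal R$. The preimages of $\mathcal R$ have $|\xi_0|\ge1/(2J)$, so their orbits are flat. The first claim follows from (S3) and a change of variables. □

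**Lemma 3.2** *Let $A$ be a measurable set and $v$ a vector. Suppose that for each $x\in A$ we have $\Gamma_S\le\Lambda$ and $U\le U(x)+C$ on the segment from $x$ to $x+v$. Then*

$$\int_A\big(H(x+v)-H(x)\big)^2\pi(dx)\le C(1+\Lambda|v|_S)^2(1+|\ln\Lambda|)^\kappa D_S(H).$$

**Proof:** Let $B=\epsilon S^{1/2}$ and let $c_2$ be small. If $\epsilon\Gamma_S(y)\le c_2$ and $x=y-Bz$ with $|z|\le5$, then (2.1) gives $\epsilon\Gamma_S(x)\le c_1$ and $\pi(y)\le2\pi(x)$.

Fix $|u|\le1$ and let $z$ range over a unit ball whose center has norm 3. Both $z$ and $z+u$ lie in $\mathcal R$. Substitute $y=x+Bz$, average over $z$, and compare both values of $H$ with $P_{\epsilon,S}H(x)$. Lemma 3.1 gives

$$\int_{\epsilon\Gamma_S(y)\le c_2}\big(H(y+Bu)-H(y)\big)^2\pi(dy)\le C\,D_{\epsilon,S}(H). \tag{3.1}$$

Now let $r=c_2/(2\Lambda)$ and cut $v$ into $k=1+\lfloor|v|_S/r\rfloor$ equal pieces. For each $\epsilon\in[r,2r]$, inequality (3.1) applies to every piece. By the Cauchy–Schwarz inequality, the integral of the lemma is at most $Ck^2D_{\epsilon,S}(H)$. We finish by averaging over $\ln\epsilon\in[\ln r,\ln2r]$, where $\nu\ge c(1+|\ln\Lambda|)^{-\kappa}$. □

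Let $K=\ln^2n$, and let $L\ge\ln n$ be a fixed power of $\ln n$. Define

$$\begin{aligned}
A_S&=\{x:|x|\le n,\ |S^{1/2}\nabla U(x)|\ge K\|S\|^{1/2}\},\\
B_L&=\{x:|x|\le L\},\\
E_{M,S}&=\{x\in B_L:|x-M|_S^2\le5(d+1)\}.
\end{aligned}$$

The next lemma expresses that the sampler leaves steep regions, leaves thin ellipsoids, and mixes when $S$ is well conditioned.

**Lemma 3.3** *Let $n^{-2}I\preceq S\preceq n^2I$ and $H\in L^2(\pi)$.*

1. $\int_{A_S}H^2d\pi\le\frac1n\|H\|_\pi^2+\ell D_S(H)$.
2. *If $\|S\|\le L^2$ and $\lambda_{\min}(S)\le L^{-4}$, then $\int_{E_{M,S}}H^2d\pi\le\frac18\|H\|_\pi^2+\ell D_S(H)$.*
3. *If $L^{-2}I\preceq S\preceq L^2I$, then $\int_{B_L}(H-\bar H)^2d\pi\le\ell D_S(H)$, where $\bar H$ is the $\pi$-mean of $H$ on $B_L$.*

**Proof:** (1) Let $g=S^{1/2}\nabla U$. On $A_S$ we have $K/n\le|g|\le Cn^2$. So $A_S$ is a union of $O(\ln n)$ sets $A$, on each of which $|g-g_0|\le|g_0|/4$ for a vector $g_0$ with $|g_0|\ge K\|S\|^{1/2}$.

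For such a set take $v=-KS^{1/2}g_0/|g_0|^2$. Then $|v|\le1$. On the segment from $x\in A$ to $x+v$, the vector $g$ therefore changes by at most $\beta\|S\|^{1/2}\le|g_0|/4$. Hence $v\cdot\nabla U\le-K/2$ and $\Gamma_S\le2|g_0|$ on the segment. Since $|v|_S=K/|g_0|$, Lemma 3.2 gives

$$\int_AH^2d\pi\le2\int_AH(x+v)^2\pi(dx)+\ell D_S(H)\le2e^{-K/2}\|H\|_\pi^2+\ell D_S(H).$$

Summing over the sets proves the claim.

(2) Let $v$ be an eigenvector for $\lambda_{\min}(S)$ with $|v|_S=3\sqrt{5(d+1)}$. The sets $E_{M,S}+jv$, for $j=1,\dots,32$, are disjoint. Since $|v|\le CL^{-2}$, the density $\pi$ changes by a factor of at most 2 along these translations, and $\Gamma_S\le CL^2$. Lemma 3.2 gives

$$\int_{E_{M,S}}H^2d\pi\le4\int_{E_{M,S}+jv}H^2d\pi+\ell D_S(H).$$

Now average over $j$.

(3) By (2.1), $U$ is nondecreasing beyond a fixed distance along every ray that starts in the unit ball. So $U\le U(x)+C$ on every segment from $x$ to a point of the unit ball. Apply Lemma 3.2 with $\Lambda=CL^2$ to $A=\{x\in B_L:|x+v|\le1\}$, and integrate over $|v|\le L+1$. This gives

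$$\int_{|y|\le1}\int_{B_L}\big(H(x)-H(y)\big)^2\pi(dx)\,dy\le\ell D_S(H).$$

Each inner integral is at least $\int_{B_L}(H-\bar H)^2d\pi$. □

## 4 Bounding the Effect of Adaptation

We begin with crude estimates. Call time $t$ *ordinary* if

$$|X_t|,|M_t|\le t,\qquad t^{-2}I\preceq S_t\preceq t^2I,\qquad |\ln h_t|\le5\ln t,\qquad U(X_t)\le U(X_{t-1})+\ln^2t.$$

**Lemma 4.1** *Almost surely, all sufficiently large times are ordinary.*

**Proof:** One trial raises $U$ by at most $|\xi_0|^2/2+\Delta_\iota$. By (S2), $\Pr(\Delta_\iota>u)\le(2J+1)e^{-u}$. The Borel–Cantelli lemma gives the last condition. Then (2.2) gives $|X_t|^2=O(t\ln^2t)$, and the same bound holds for $|M_t|^2$ and $\mathrm{tr}\,S_t$. Also $S_t\succeq S_1/t$. Only the condition on $h_t$ remains.

Suppose that the other conditions hold at time $t$. If $h_t\le t^{-4}$, then $\epsilon_t\Gamma_{S_t}(X_t)\le Ce^{\zeta_t}t^{-2}$. By Lemma 3.1 the conditional mean of $\alpha_t$ is $1-o(1)$.

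If $h_t\ge t^4$, then given $\zeta_t$ the points $x_{\pm1}$ are Gaussian with covariance at least $e^{2\zeta_t}t^6I$. The set $\{U\le U(X_t)+t\}$ lies in a ball of radius $Ct$. Hence $\Delta_{\pm1}\to\infty$ in probability, uniformly in the state. By (S4) the conditional mean of $\alpha_t$ is $o(1)$.

Let $\eta=\min(\delta,1-\delta)/2$. By Azuma's inequality and the Borel–Cantelli lemma, almost surely for large $t$ and all $r\le t$,

$$\Big|\sum_{i=r}^{t-1}\big(\alpha_i-E(\alpha_i\mid\text{past})\big)\Big|\le\eta(t-r)+\ln^2t.$$

Choose $t_1$ so that from $t_1$ on the other conditions hold, the two $o(1)$ terms are at most $\eta$, and $w_t$ decreases. Let $r$ be the last time in $[t_1,t]$ with $h_r\le r^4$, or $r=t_1$ if there is none. Then $Z_t\le Z_r+1+\ln^2t$ and $w_tZ_r\le4\ln t+O(1)$. Thus $\ln h_t\le4\ln t+O(1)$. The lower bound is symmetric. □

Let $\rho=(\ln n)^{-\kappa-1}$. Since $1+|u-y|\le(1+|u|)(1+|y|)$, condition (2.6) implies

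$$\phi(u-y)\ge2\rho\,\nu(u)\quad\text{for all }u\text{ and all }|y|\le6\ln n. \tag{4.1}$$

A *fair payoff* for horizon $n$ is a measurable function $f(y;M,S)$ with $|f|\le1$ such that

$$\int f(y;M,S)H(y)^2\pi(dy)\le\rho D_S(H) \tag{4.2}$$

for all $H\in L^2(\pi)$, all $M$ and all $n^{-2}I\preceq S\preceq n^2I$. We will show that the adaptive algorithm cannot collect much from a fair payoff.

We work in $L^2(\pi(dx)\,ds\,dz)$, where $(x,s,z)$ is a value of the state $(X_t,s_t,Z_t)$. At time $t$ the value $s$ determines a pair $(M,S)$. Let $\Omega_t$ be the set of $s$ for which $|M|\le n$ and $n^{-2}I\preceq S\preceq n^2I$. Let $\mathcal Z_t=\{z:|\mu+w_tz|\le6\ln n\}$. For a fair payoff $f$ and a function $\psi\ge0$, define

$$\mathcal T_t\psi(x,s,z)=1_{\Omega_t}(s)\,1_{\mathcal Z_t}(z)\,E\Big[e^{f(X_{t+1};M,S)/2}\,\psi(X_{t+1},s_{t+1},Z_{t+1})\Big],$$

where the expectation is over one trial started at time $t$ from $(x,s,z)$.

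**Lemma 4.2** *For $n^{1/4}\le t\le n$ we have $\|\mathcal T_t\psi\|^2\le e^{Cw_t}\|\psi\|^2$.*

**Proof:** Fix $s\in\Omega_t$ and put

$$G(y,z)=e^{f(y;M,S)/2}\,\psi(y,s+\chi(y),z),\qquad H(y)^2=\int G(y,z)^2dz.$$

Let $Q_uG(x,z)=E\,G(Y,z+\alpha-\delta)$, where $(Y,\alpha)$ is the output of the sampler from $x$ with step $e^u$ and matrix $S$. Let $\phi_z(u)=\phi(u-\mu-w_tz)$. For $z\in\mathcal Z_t$, Jensen's inequality and (4.1) give

$$(\mathcal T_t\psi)^2\le\int2\rho\,\nu(u)\,(Q_uG)^2\,du+\int\big(\phi_z(u)-2\rho\,\nu(u)\big)\,Q_u(G^2)\,du.$$

We integrate this over $\pi(dx)$ and $z\in\mathcal Z_t$.

In the first term, Minkowski's inequality bounds the $L^2(dz)$ norm of $Q_uG(x,\cdot)$ by $P_{e^u,S}H(x)$. So this term contributes at most

$$2\rho\Big(\int\nu\Big)\|H\|_\pi^2-2\rho D_S(H).$$

In the second term we substitute $z'=z+\alpha-\delta$. Since $\ln\phi$ is Lipschitz, $\phi_z\le\theta\phi_{z'}$ with $\theta=e^{Cw_t}\le2$. The new weight $\theta\phi_{z'}-2\rho\nu$ is nonnegative for every $z'$ within distance 1 of $\mathcal Z_t$, so we may extend the integral to all such $z'$. It then no longer involves $\alpha$, and $Y$ has law $\pi$ by (S1). This term therefore contributes at most $(\theta-2\rho\int\nu)\|H\|_\pi^2$.

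Adding the two bounds and using (4.2), we get

$$\iint(\mathcal T_t\psi)^2\,\pi(dx)\,dz\le\theta\big(\|H\|_\pi^2-\rho D_S(H)\big)\le\theta\int(1-f)H^2d\pi\le\theta\int e^{-f}H^2d\pi.$$

The last integral equals $\iint\psi(y,s+\chi(y),z)^2\,\pi(dy)\,dz$. Integration over $s$ removes the translation by $\chi(y)$. □

The last step explains why no continuity in $S$ is needed. The update (2.4) preserves volume, however the kernel depends on $s$.

To apply the lemma we need the state to have a density. A short run of small steps provides one.

**Lemma 4.3** *Let $k=d+3$. We can attach a coin to each trial $t<n$, showing heads with a fixed probability $p\ge1/\ell$ given the past, such that the following holds for $k+1<r\le n$. Condition on the past at time $r-k$. Restrict to the event that coins $r-k,\dots,r-1$ show heads and times $r-k,\dots,r$ are ordinary. Then $(X_r,s_r)$ has Lebesgue density at most $n^C$.*

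**Proof:** At an ordinary time, $\Gamma_{S_t}(X_t)\le Cn^2$. By (4.1), $\epsilon_t\in[n^{-3},2n^{-3}]$ with probability at least $1/\ell$. By Lemma 3.1, the conditional law of $X_{t+1}$ therefore dominates $p$ times a probability law with density at most $n^C$. Let the coin indicate this component. It can be drawn after the trial, and so it does not affect the algorithm. At other times use an independent coin.

On the event of the lemma, the $k$ new points have norm at most $n$ and joint density at most $n^C$. Their law is thus at most $n^C$ times that of $k$ independent $N(0,n^2I)$ vectors.

Consider $d+2$ such Gaussian vectors. Their sum and their scatter matrix about the sample mean are independent. The latter is Wishart with $d+1$ degrees of freedom, so it has a bounded density, and so does its diagonal. The pair $(X_r,s_r)$ is obtained from this sum, from $\Pi$ of the scatter matrix and from the last point by volume-preserving shears and a translation. □

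**Theorem 4.4** *Fix a fair payoff $f$ for each horizon $n$. Almost surely, for all large $n$ and all $n^{1/4}\le m\le m'\le n$,*

$$\sum_{t=m}^{m'-1}f(X_{t+1};M_t,S_t)+\tfrac12U(X_{m'})\le U(X_m)+C\sum_{t=m}^{m'-1}w_t+\ell. \tag{4.3}$$

**Proof:** Fix $n,m,m'$. We show that, with probability at least $1-n^Ce^{-\ln^2n}$, either (4.3) holds or some time in $[m,m']$ is not ordinary. The theorem then follows from a union bound, the Borel–Cantelli lemma and Lemma 4.1.

Let $N=k\lceil p^{-k}\ln^2n\rceil\le\ell$. If $m'-m\le N$ and all times are ordinary, then (4.3) holds because $|f|\le1$, each trial raises $U$ by at most $\ln^2n$, and $U$ is bounded below. Otherwise, except with probability $e^{-\ln^2n}$, a run of $k$ heads ends at some time $r\in[m+k,m+N]$.

Fix such an $r$. Condition on the past at time $r-k$, and restrict to this run and to ordinary times in $[m,r]$. By Lemma 4.3, the density of $(X_r,s_r)$ with respect to $\pi(dx)\,ds$ is at most

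$$W=n^C\exp\big(U(X_m)+N\ln^2n\big).$$

Compare the algorithm with a copy that starts from the same $(X_r,s_r)$, but with $Z_r$ replaced by an independent uniform variable on $[Z_{r-k},Z_{r-k}+1]$. Along any common sequence of step sizes and outputs, the two values of $Z_t$ differ by at most $k+1$. By (2.6), the likelihood ratio of the two processes up to time $m'$ is at most $\exp(C\sum w_t)$. At ordinary times the state of the copy has $s\in\Omega_t$ and $z\in\mathcal Z_t$.

The initial density of the copy is at most $W$ and has mass at most one, so its norm is at most $\sqrt W$. Take

$$\psi(x,s,z)=e^{U(x)/4}\,1_{\Omega_{m'}}(s)\,1_{\mathcal Z_{m'}}(z).$$

Then $\|\psi\|\le n^C$, because $\int e^{-U/2}dx<\infty$. Applying Lemma 4.2 to $\mathcal T_r\cdots\mathcal T_{m'-1}\psi$, we find that on the restricted event, with all times up to $m'$ ordinary,

$$E\exp\Big(\tfrac12\sum_{t=r}^{m'-1}f(X_{t+1};M_t,S_t)+\tfrac14U(X_{m'})\Big)\le n^C\sqrt W\exp\Big(C\sum_{t=r}^{m'-1}w_t\Big).$$

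We now apply Markov's inequality and sum over $r$. The trials before $r$ add at most $N$ to the payoff. □

Take $f=0$ and $m=\lceil n^{1/4}\rceil$. Since $U(X_m)\le Cm^2$ and $\sum_{t\le n}w_t\le C\sqrt n$, we get

$$|X_t|^2+|M_t|^2\le C\sqrt n\quad\text{for all }t\le n. \tag{4.4}$$

Substituting this back into (4.3), for any fair payoff and $n^{1/4}\le m\le m'\le n$,

$$\sum_{t=m}^{m'-1}f(X_{t+1};M_t,S_t)\le C\sqrt n. \tag{4.5}$$

## 5 Stability and Convergence

All statements of this section hold almost surely for large $n$.

Call trial $t$ *steep* if $X_{t+1}\in A_{S_t}$. By Lemma 3.3(1), the payoff

$$f=(1_{A_S}-1/n)/\ell \tag{5.1}$$

is fair for a suitable $\ell$. By (4.5), at most $\ell\sqrt n$ trials in $[n^{1/4},n)$ are steep.

The bound (4.4) still allows $S_t$ to grow polynomially. We exclude this with a potential that combines the mean and the covariance.

**Lemma 5.1** *$|M_t|^2+\mathrm{tr}\,S_t\le\ell$ for all $t\le n$.*

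**Proof:** Let $\Phi_t=U(M_t)+\frac a2\mathrm{tr}\,S_t$. By (2.1) and (2.3), for $t\ge\beta/a$,

$$\begin{aligned}
(t+1)(\Phi_{t+1}-\Phi_t)&\le\nabla U(M_t)\cdot v_t+\frac{\beta|v_t|^2}{2(t+1)}+\frac a2\big(|v_t|^2-\mathrm{tr}\,S_t\big)\\
&\le\nabla U(X_{t+1})\cdot v_t+b-\frac a2\mathrm{tr}\,S_t .
\end{aligned}$$

Consider $t\in[n/2,n)$. Lemmas 2.1 and 4.1 give $\sum_t\ln(1+q_t/(t+1))\le C\ln n$. So at most $C\ln n$ trials have $q_t>t+1$, and over the other trials $\sum q_t/(t+1)\le C\ln n$.

If a trial is steep or has $q_t>t+1$, then (4.4) shows that $\Phi$ rises by at most $C/\sqrt n$. There are at most $\ell\sqrt n$ such trials. In every other trial,

$$\nabla U(X_{t+1})\cdot v_t\le K\|S_t\|^{1/2}\sqrt{q_t}\le\frac a2\mathrm{tr}\,S_t+\frac{K^2q_t}{2a}.$$

Hence the positive increments of $\Phi$ in $[n/2,n)$ add up to at most $\ell$. Summing over dyadic intervals gives $\max_{t\le n}\Phi_t\le\ell$, and (2.2) finishes the proof. □

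Next we use Lemma 2.1 in the other direction. If the ellipsoid of $S_t$ is thin, then most new points lie outside it, and the determinant must grow.

**Lemma 5.2** *$\lambda_{\min}(S_t)\ge1/\ell$ for all $t\le n$.*

**Proof:** Let $n$ be a power of 2. By Lemma 5.1 we can fix a power $L$ of $\ln n$ with $L^2\ge8(|M_t|^2+\mathrm{tr}\,S_t)$ for $t\le n$. By (2.4), $\sum_{t=2}^n|X_t|^2\le nL^2/8$. So at most $n/8$ of these points lie outside $B_L$.

Suppose that $\lambda_{\min}(S_t)\le L^{-4}$ for all $t\in[n/2,n)$. Use the payoff $(1_{E_{M,S}}-1/8)/\ell$, set to zero when $S$ violates the hypothesis of Lemma 3.3(2). It is fair. By (4.5), at most $n/16+\ell\sqrt n\le n/8$ of these trials have $X_{t+1}\in E_{M_t,S_t}$. Thus at least $n/4$ of them have $q_t>5(d+1)$. Lemma 2.1 gives

$$\ln\frac{2^d\det S_n}{\det S_{n/2}}\ge\frac n4\ln\Big(1+\frac{5(d+1)}n\Big)\ge d+1.$$

If instead $\lambda_{\min}(S_t)>L^{-4}$ for some $t\in[n/2,n)$, then $S_n\succeq S_t/2\succeq I/(2L^4)$. In both cases

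$$\det S_n\ge\min\big\{2\det S_{n/2},\ (2L^4)^{-d}\big\}.$$

The threshold $(2L^4)^{-d}$ decreases with $n$. So along the powers of 2, the determinant eventually reaches this threshold and then stays above it. Together with $\|S_n\|\le L^2$ this gives $\lambda_{\min}(S_n)\ge1/\ell$. For $n\le t\le2n$ we use $S_t\succeq S_n/2$. □

A single excursion of the size allowed by (4.4) could still spoil the limit of $S_n$. To exclude it we use Theorem 4.4 on short intervals.

**Lemma 5.3** *$|X_t|\le\ell$ for all $t\le n$.*

**Proof:** By (2.2) and the last two lemmas, there is a power $L'$ of $\ln n$ such that every trial $t<n$ with $|X_{t+1}|>L'$ is steep.

Let $m'\in[n/2,n]$ with $|X_{m'}|>L'$, and let $m$ be the last earlier time with $|X_m|\le L'$. There are few steep trials, so $m$ exists and $m\ge n/4$. All trials in $[m,m')$ are steep. With the payoff (5.1), inequality (4.3) gives

$$\frac{m'-m}{\ell}+\tfrac12U(X_{m'})\le U(X_m)+\frac{C(m'-m)}{\sqrt n}+\ell.$$

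Hence $U(X_{m'})\le\ell$. Applying this to each dyadic interval proves the lemma. □

We can now prove the main result. Let $\Sigma$ be the covariance matrix of $\pi$.

**Theorem 5.4** *Suppose that the target satisfies (2.1), the sampler satisfies (S1)–(S4), and the jitter satisfies (2.6). Let $F$ be a measurable function of at most polynomial growth. There is a constant $C$ such that, from every initial state, almost surely for all large $n$,*

$$\Big|\frac1n\sum_{t=1}^nF(X_t)-\int F\,d\pi\Big|+\|S_n-\Pi\Sigma\|\le\frac{(\ln n)^C}{n^{1/4}},\qquad
\Big|\frac1n\sum_{t=1}^n\alpha_t-\delta\Big|\le\frac{C\ln n}{\sqrt n}.$$

**Proof:** By the three lemmas, we can fix a power $L\ge\ln n$ of $\ln n$ with $X_t\in B_L$ and $L^{-2}I\preceq S_t\preceq L^2I$ for all $t\le n$. Let $\bar F$ be the $\pi$-mean of $F$ on $B_L$, and put $F_0=(F-\bar F)1_{B_L}$. Then $|F_0|\le\ell$, and by (2.2) we have $|\bar F-\int F\,d\pi|\le1/n$.

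Since $\int F_0\,d\pi=0$, Lemma 3.3(3) gives, for $L^{-2}I\preceq S\preceq L^2I$,

$$\Big|\int F_0H^2d\pi\Big|=\Big|\int F_0\,(H-\bar H)(H+\bar H)\,d\pi\Big|\le\ell\,\|H\|_\pi\sqrt{D_S(H)}.$$

After multiplication by $n^{-1/4}$, the right side is at most $\rho D_S(H)+\ell n^{-1/2}\|H\|_\pi^2$. So both payoffs

$$f=\pm n^{-1/4}F_0-\ell n^{-1/2},$$

set to zero for other $S$, are fair. By (4.5), $|\sum_{t\le n}F_0(X_t)|\le\ell n^{3/4}$. Here the first $\lceil n^{1/4}\rceil$ terms are bounded directly. This proves the bound for $F$.

Applying it to the coordinates of $\chi$ and using (2.4) gives the bound for $S_n$. The last claim follows from $Z_{n+1}=(\ln h_{n+1}-\mu)/w_{n+1}$ and Lemma 4.1. □

### 5.1 The Metropolis-Adjusted Langevin Algorithm

Here $J=1$, $\alpha=\min(1,e^{-\Delta_1})$, and $\iota=1$ with probability $\alpha$. Otherwise $\iota=0$. Property (S1) is the usual Metropolis argument, and (S2)–(S4) are immediate with $c_0=1/2$.

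### 5.2 Hamiltonian Monte Carlo

Draw a length $j\in\{1,\dots,J\}$ from a fixed distribution with $\Pr(j=J)>0$. A constant length is allowed. The trajectory is declared divergent if two of $\Delta_0,\dots,\Delta_j$ differ by more than a fixed $\Delta_{\max}>0$. Put $\alpha=0$ in that case and $\alpha=\min(1,e^{-\Delta_j})$ otherwise. Move to $x_j$ with probability $\alpha$.

The divergence test is unchanged when the trajectory is reversed, so (S1) holds. Property (S2) is immediate, and (S3) holds for small $c_0$. Since $\alpha=0$ when $\Delta_1>\Delta_{\max}$, we have $\alpha\le e^{\Delta_{\max}-\Delta_1}$, which gives (S4).

### 5.3 The No-U-Turn Sampler

We use the transition of Algorithm 6 of [HG14], run in the coordinates $S^{-1/2}x$ with at most $j_{\max}$ doublings. Thus $J=2^{j_{\max}}-1$.

The sampler draws a standard exponential variable $\mathcal E$, and only points with $\Delta_i\le\mathcal E$ can be selected. It doubles the trajectory in random directions until it meets a U-turn or a point with $\Delta_i\ge\mathcal E+\Delta_{\max}$. The statistic $\alpha$ is the mean of $\min(1,e^{-\Delta_i})$ over the points computed in the last doubling.

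Invariance of $\pi$ is proved in Section 3.1 of [HG14]. The cap on the number of doublings does not affect that argument, because it does not depend on which leaf of the tree was the starting point. Property (S2) holds because $\Pr(\mathcal E\ge\Delta_i)\le e^{-\Delta_i}$.

On a flat orbit with $c_0\le1/(8J)$, all full-step and half-step momenta are within $|\xi_0|/4$ of $\xi_0$. Any two have a positive inner product, so there is no U-turn. With probability at least $e^{-c_0}2^{-j_{\max}}$, all points can be selected and all doublings go forward. The sampler then chooses uniformly from the last half of the trajectory, which contains $x_J$. This gives (S3) for small $c_0$.

Finally let $\Delta=\min(\Delta_{-1},\Delta_1)$. The sampler continues past its first leapfrog step with probability at most $e^{\Delta_{\max}-\Delta}$. If it stops there, then $\alpha\le e^{-\Delta}$. This gives (S4).

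So Theorem 5.4 applies to all three samplers, with a dense or a diagonal mass matrix.

## 6 Conclusion

We have shown that the mass matrix and the step size of HMC and NUTS can be learned on-line forever, with no bounds on either. The two learners enter the analysis differently. Learning the mass matrix costs only a power of $\ln n$ in (4.3), because its update translates a sufficient statistic. Learning the step size costs the sum of its gains.

Several questions remain. Our proof uses the heavy tail of the jitter to make short steps available at every point, and it does not cover a bounded jitter or none. Assumption (2.1) excludes funnels and other targets without Gaussian-type tails. The constants are not explicit in the dimension, and we have not shown that the step size itself converges. Finally, the rate $n^{-1/4}$ comes from the term $\sum w_t$ in (4.3), and we do not know whether it can be improved to $n^{-1/2}$.
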